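# Near-Linear Time Fractional Tree Packing by First Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Quanrud showed that a $(1-\epsilon)$-approximate fractional packing of spanning trees in a capacitated undirected graph with $m$ edges can be computed, in implicit form, in deterministic $\tilde O(m/\epsilon^2)$ time. We give a short, self-contained proof. The algorithm makes $O(\log n/\epsilon^2)$ passes over the edges of an $n$-vertex graph and places each edge in the first forests where it fits. It maintains no multiplicative weights and no minimum spanning tree under deletions. Its only data structure is a parent pointer and a number at each vertex, and it uses $O(m\log^2 n/\epsilon^2)$ arithmetic and pointer operations for arbitrary nonnegative capacities.

## 1 Introduction

Fast algorithms for implicit packing problems usually build a solution one object at a time. When the objects are spanning trees, each step involves $n-1$ edges, and the difficulty is to take the step without looking at most of them. In this paper we build all the trees together, one edge at a time, and that difficulty does not arise.

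**Packing spanning trees.** Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices, $m$ edges and capacities $c:E\to\mathbb R_{\ge0}$. A *fractional packing* gives each spanning tree $T$ a weight $x_T\ge0$ so that $\sum_{T\ni e}x_T\le c_e$ for every edge $e$. Its *value* is $\sum_T x_T$, and OPT denotes the maximum value. Write $\pi(S)$ for the number of components of $G-S$, and $c(S)$ for $\sum_{e\in S}c_e$. The *strength* of $G$ is

$$\sigma=\min_{S\subseteq E:\ \pi(S)\ge2}\ \frac{c(S)}{\pi(S)-1}.$$

Every spanning tree has at least $\pi(S)-1$ edges in $S$, so $\mathrm{OPT}\le\sigma$. We prove the main theorem of Chekuri and Quanrud [3, Theorem 1.1] in the following form. Arithmetic operations have unit cost throughout.

THEOREM 1.1. *For any nonnegative capacities and any $\epsilon\in(0,1)$, a deterministic algorithm computes in $O(m\log^2n/\epsilon^2)$ time a fractional packing of spanning trees whose value $\tau$ satisfies*

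$$(1-\epsilon)\sigma\le\tau\le\mathrm{OPT}\le\sigma .$$

*The packing is represented implicitly in $O(m\log n/\epsilon^2)$ space.*

The proof in [3] combines three tools: multiplicative weight updates (MWU) with non-uniform increments [6], the dynamic minimum spanning tree structure of Holm, de Lichtenberg and Thorup [8], and a structure for lazy approximate weight updates based on work of Young [17]. The proof here needs none of them. Its running time is also a logarithmic factor below the $O(m\log^3n/\epsilon^2)$ bound given in [3, footnote 2] for maintaining the minimum spanning tree. We do not assume the equality $\mathrm{OPT}=\sigma$ of Tutte [16] and Nash-Williams [10]. It follows by letting $\epsilon\to0$.

The argument also applies to matroids.

THEOREM 1.2. *Let $\mathcal M$ be a matroid of rank $k\ge1$ on $N$ elements with nonnegative capacities, and let $\epsilon\in(0,1)$. An implicit $(1-\epsilon)$-approximate fractional packing of bases can be computed deterministically with $O(N\log^2(k+1)/\epsilon^2)$ independence queries. If a query takes time $Q$, the running time is $O(N(Q+k)\log^2(k+1)/\epsilon^2)$.*

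The bound for capacitated matroids in [3, Theorem 1.2] is $\tilde O(NkQ/\epsilon^2)$. The results of [3] on packing intervals concern a different problem and are not treated here.

**Overview of techniques.** We keep a forest $F_t$ for every real $t\ge0$ and make $R$ passes over the edges. In each pass, edge $e$ is added to the forests in an interval of length $c_e/R$, starting at the first forest where it closes no cycle. The capacity constraints then hold by construction. Section 2 shows that each pass divides a discounted count of the missing edges by at least $1+\epsilon$, which gives the approximation ratio. Section 3 records the components of all the forests in one weighted tree, so that placing an edge amounts to increasing one weight. Section 4 implements that tree. Matroids are treated in Appendix A.

**Other related work.** The closest precedent is Appendix B of [3]. For *unit* capacities, it generates bases by repeated first-fit passes and justifies this as a simulation of MWU. We extend that procedure to arbitrary capacities and analyze it directly. Letting a capacitated edge occupy a range of consecutive forests goes back to Nagamochi and Ibaraki [9], and exponential potentials are standard for packing problems [11, 6].

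We claim no novelty for the data structure. Weighting edges by their expiry times is a known reduction to incremental spanning trees (see [4]), and link-cut trees [13] would suffice for it. The promotion step, its potential function, and the idea of moving both endpoints to the root are taken from the AM-tree of Ding, Gu and Sun [4]. We order the promotions as in the zig-zig step of splaying [14]. Bicsi and Budău [2] have already obtained $O(\log n)$ amortized time with one pointer and one number per vertex. We include a proof so that Theorem 1.1 rests on no outside result.

Greedy packing, which adds one whole tree or base per iteration, is analyzed in [15, 7, 1]. Quanrud's push-relabel algorithms [12] pack trees under integer capacities. For real capacities they are randomized and estimate the strength without producing a packing. Fleischmann, Saranurak, Wang and Zhou [5] pack trees exactly in randomized $m^{1+o(1)}$ time in unit-capacity graphs. We know of no earlier deterministic near-linear time algorithm for arbitrary capacities that avoids the machinery of [3].

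## 2 First-fit framework

Delete all loops and all edges of capacity zero. If the remaining graph is disconnected, then $\sigma=0$ and we return the empty packing. So assume that $G$ is connected. Then $\sigma>0$ and $n\le m+1$.

The algorithm produces a list of *records* $(e,a,b)$, where $e$ is an edge and $0\le a<b$. At any moment, the records produced so far define two graphs on $V$ for each real $t\ge0$:

$$F_t=\{e:\text{some record }(e,a,b)\text{ has }a\le t<b\},$$

$$H_t=\{e:\text{some record }(e,a,b)\text{ has }t<b\}.$$

The graphs $F_t$ will form the packing. The graphs $H_t$ serve only in the analysis.

```
first-fit(G, c, ε)
  R ← ⌈2 ln(n) / ε²⌉
  repeat R times                          // one pass
    for each edge e = uv, in any order
      a ← least t ≥ 0 such that u and v are disconnected in F_t
      add the record (e, a, a + c_e/R)
  τ ← least t ≥ 0 such that F_t is disconnected
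  return τ and the records
```

LEMMA 2.1. *At every moment and for every $t\ge0$, the graph $F_t$ is a forest with the same components as $H_t$.*

*Proof.* Initially both graphs have no edges. Suppose the claim holds just before $e=uv$ is processed. As $t$ grows, $H_t$ only loses edges, and each recorded edge is present on an interval of the form $[0,b)$. Hence the values of $t$ for which $u$ and $v$ are disconnected in $H_t$, or equivalently in $F_t$, form a ray $[a,\infty)$. In particular, the new record $(e,a,b)$ is well defined. There are three cases.

- For $t<a$, the forest $F_t$ is unchanged, and $e$ lies within a component of $H_t$.
- For $a\le t<b$, the edge $e$ is added to both graphs and joins the same two distinct components.
- For $t\ge b$, neither graph changes. ∎

By the same reasoning, the values of $t$ for which the final $F_t$ is disconnected form a ray $[\tau,\infty)$. Thus $F_t$ is a spanning tree exactly when $t<\tau$. The output represents the weights

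$$x_T=\text{total length of }\{t\in[0,\tau):F_t=T\}.$$

THEOREM 2.1. *The weights $x$ form a fractional packing of value $\tau$, and $\tau\ge(1-\epsilon)\sigma$.*

*Proof.* The weights sum to $\tau$. Each edge $e$ has $R$ records, each with an interval of length $c_e/R$, so $\sum_{T\ni e}x_T\le c_e$.

To bound $\tau$, let $d(t)$ be the number of components of $F_t$ minus one, and define

$$\lambda=\frac{\epsilon R}{\sigma},\qquad \Phi=\int_0^\infty d(t)\,\lambda\exp(-\lambda t)\,dt .$$

Initially $\Phi=n-1$. Fix a pass. Let $\Phi_{\rm old}$ and $\Phi_{\rm new}$ be the values of $\Phi$ before and after it, and let $(e,a_e,b_e)$ be the record that it creates for $e$. This record lowers $d$ by one on $[a_e,b_e)$, an interval of length $c_e/R$. Therefore

$$\Phi_{\rm old}-\Phi_{\rm new}\ \ge\ \sum_{e}\frac{c_e}{R}\,\lambda\exp(-\lambda b_e)\ =\ \frac{\epsilon}{\sigma}\sum_e c_e\exp(-\lambda b_e).\tag{2.1}$$

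Let $S_t=\{e:b_e\le t\}$. At the end of the pass, $H_t$ contains every edge outside $S_t$. By Lemma 2.1 and the definition of strength,

$$d(t)\ \le\ \pi(S_t)-1\ \le\ \frac{c(S_t)}{\sigma}.$$

Integrating against $\lambda\exp(-\lambda t)$ gives

$$\Phi_{\rm new}\ \le\ \frac1\sigma\sum_e c_e\int_{b_e}^\infty\lambda\exp(-\lambda t)\,dt\ =\ \frac1\sigma\sum_e c_e\exp(-\lambda b_e).\tag{2.2}$$

Together, (2.1) and (2.2) show that $\Phi_{\rm old}\ge(1+\epsilon)\Phi_{\rm new}$.

After the last pass we have $d(t)\ge1$ for all $t\ge\tau$, and hence

$$\exp(-\lambda\tau)\ \le\ \Phi\ \le\ n(1+\epsilon)^{-R}.$$

Taking logarithms, and using $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ and $R\ge2\ln(n)/\epsilon^2$, we obtain

$$\frac{\tau}{\sigma}\ \ge\ \frac{\ln(1+\epsilon)}{\epsilon}-\frac{\ln n}{\epsilon R}\ \ge\ 1-\frac\epsilon2-\frac\epsilon2 .\qquad ∎$$

The algorithm never uses $\sigma$, $\lambda$ or $\Phi$.

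## 3 Packing spanning trees

It remains to find the left endpoint $a$ quickly in each of the $mR$ steps of `first-fit`.

**One tree for all the forests.** We maintain a rooted tree $W$ on $V$ with nonnegative edge weights. Its edges need not be edges of $G$. Each non-root vertex $x$ stores its parent $p(x)$ and the weight $w(x)$ of the edge to its parent. Let $W_t$ be the forest on $V$ formed by the edges of weight greater than $t$. The invariant is

$$W_t\text{ and }H_t\text{ have the same components, for every }t\ge0.\tag{3.1}$$

Initially $W$ is a star, rooted at its center, with all weights zero. We need one operation, which is implemented in Section 4.

THEOREM 3.1. *For distinct vertices $u$ and $v$, the operation* `expose(u,v)` *rearranges $W$ so that $p(v)=u$, without changing the components of any $W_t$. Starting from the star, any $M$ calls take $O(M\log n)$ time in total, even if weights are changed between calls.*

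**The complete algorithm.**

```
pack-trees(G, c, ε)
  R ← ⌈2 ln(n) / ε²⌉
  W ← a star on V with all weights 0
  repeat R times
    for each edge e = uv
      expose(u, v)
      output the record (e, w(v), w(v) + c_e/R)
      w(v) ← w(v) + c_e/R
  return τ ← the minimum weight of an edge of W
```

*Proof of Theorem 1.1.* The invariant (3.1) holds initially and is preserved by `expose`. After `expose(u,v)`, the only path from $u$ to $v$ in $W$ is the edge $uv$. So $u$ and $v$ are disconnected in $W_t$ exactly when $t\ge w(v)$. By (3.1) and Lemma 2.1, the record $(e,a,b)$ that we output is the one prescribed by `first-fit`.

Raising $w(v)$ to $b$ replaces $W_t$ by $W_t\cup\{uv\}$ for $t<b$ and changes nothing for $t\ge b$. The new record has the same effect on $H_t$, so (3.1) is maintained. At the end, $W_t$ is connected exactly when $t$ is below the minimum weight in $W$, so $\tau$ is correct too.

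Theorem 2.1 now gives the approximation guarantee. There are $mR=O(m\log n/\epsilon^2)$ records, and by Theorem 3.1 the running time is $O(mR\log n)=O(m\log^2n/\epsilon^2)$. ∎

**The output.** Any one tree $F_t$ can be read off by scanning the records. Sorting the interval endpoints, in $O(mR\log(mR))$ further time, turns the records into a sequence of $O(mR)$ weighted trees. Each tree is given by its difference from the previous one, with $O(mR)$ edge changes in total. For integer capacities at most $U$, every endpoint is a multiple of $1/R$ and is at most $mU$, so $O(\log(mRU))$ bits per number suffice.

## 4 Exposing an edge

This section proves Theorem 3.1. All logarithms in it have base 2.

```
promote(x)
  if x has a grandparent
    y ← p(x),  p(x) ← p(y)
    if w(x) > w(y)
      p(y) ← x,  swap w(x) and w(y)

lift(x)
  while x has a grandparent
    promote(p(x))
    promote(x)

expose(u, v)
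  lift(u)
  if u is not the root                    // reroot at u
    r ← p(u),  p(r) ← u,  w(r) ← w(u),  p(u) ← nil
  lift(v)
```

A *promotion* is a call to `promote` on a vertex that has a grandparent.

LEMMA 4.1. *The operation* `expose(u,v)` *preserves the components of every $W_t$ and ends with $p(v)=u$.*

*Proof.* Let $x$ have parent $y$ and grandparent $z$. Promoting $x$ replaces the lighter of the edges $xy$ and $yz$ (the former in a tie) by an edge $xz$ of the same weight $\omega$. The result is a tree with the same root. For $t\ge\omega$, the forest $W_t$ is unchanged. For $t<\omega$, both edges lie in $W_t$ and connect $x,y,z$, before and after the change. So the components are preserved.

Each iteration of `lift(x)` reduces the depth of $x$, so $x$ ends as the root or a child of the root. Rerooting does not change the undirected weighted tree. Since $u$ is then the root and $v\ne u$, the call `lift(v)` ends with $p(v)=u$. ∎

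For the running time, let $s(x)$ be the number of vertices in the subtree rooted at $x$, and let $\Psi=\sum_x\log s(x)$. These quantities are not stored.

LEMMA 4.2. *If a call to* `lift` *makes $P$ promotions and changes $\Psi$ by $\Delta\Psi$, then $P+\Delta\Psi\le3\log n+1$.*

*Proof.* Consider one promotion. Suppose that the promoted vertex has size $\alpha$ and its parent has size $\beta$. Afterwards these two vertices have sizes $\alpha'\in\{\alpha,\beta\}$ and $\beta-\alpha$, respectively. No other vertex changes its size or its parent. Hence $\Psi$ changes by $\delta=\log\frac{\alpha'(\beta-\alpha)}{\alpha\beta}$, and

$$\delta\le\log\frac{\alpha'}{\alpha},\tag{4.1}$$

$$\delta\le\log\frac{\beta-\alpha}{\alpha}\le2\log\frac\beta\alpha-2.\tag{4.2}$$

The last inequality is $4\alpha(\beta-\alpha)\le\beta^2$.

Let $x=x_0,x_1,\dots,x_h$ be the path to the root when `lift(x)` begins, and let $s_0<s_1<\dots<s_h=n$ be the sizes at that moment. By induction, at the start of iteration $i=1,2,\dots$, the parent of $x$ is $x_{2i-1}$, and the vertices $x_{2i-1},\dots,x_h$ still have their original parents and sizes.

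Let $q$ be the number of iterations that make two promotions. Only the last iteration can make fewer, so $P\le2q+1$. By (4.2), the promotions of $x_1,x_3,\dots,x_{2q-1}$ change $\Psi$ by a total of at most

$$\sum_{i=1}^q\Big(2\log\frac{s_{2i}}{s_{2i-1}}-2\Big)\ \le\ 2\log n-2q .$$

These promotions leave $s(x)$ unchanged. The bounds (4.1) for the promotions of $x$ itself therefore telescope to at most $\log n$. Thus $\Delta\Psi\le3\log n-2q$. ∎

*Proof of Theorem 3.1.* Correctness is Lemma 4.1. Rerooting increases only the size of $u$, so it raises $\Psi$ by at most $\log n$. By Lemma 4.2, the number of promotions in one call to `expose`, plus the change in $\Psi$, is at most $7\log n+2$. The potential $\Psi$ starts at $\log n$, is never negative, and does not depend on the weights. Hence $M$ calls make at most $M(7\log n+2)+\log n$ promotions. The work is constant per promotion and per call. ∎

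## A Packing matroid bases

We prove Theorem 1.2. Delete all loops and all elements of capacity zero. If the rank drops, the empty packing is optimal. Otherwise let $E$ be the remaining ground set, and define

$$\sigma=\min_{S\subseteq E:\ \operatorname{rank}(E\setminus S)<k}\ \frac{c(S)}{k-\operatorname{rank}(E\setminus S)} .$$

Every base has at least $k-\operatorname{rank}(E\setminus S)$ elements in $S$, so no packing has value greater than $\sigma$.

**Approximation.** Run `first-fit` with $R=\lceil2\ln(k+1)/\epsilon^2\rceil$. Take $a$ to be the least $t$ for which $F_t$ does not span $e$, and $\tau$ to be the least $t$ for which the final $F_t$ is not a base. The three cases of Lemma 2.1 show that $F_t$ is independent and has the same span as $H_t$.

In the proof of Theorem 2.1, put $d(t)=k-|F_t|$. Then $\Phi$ starts at $k$, and each record lowers $d$ by one on its interval. At the end of a pass,

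$$d(t)=k-\operatorname{rank}(H_t)\le k-\operatorname{rank}(E\setminus S_t)\le c(S_t)/\sigma .$$

Thus (2.1) and (2.2) hold. The same calculation, with $k+1$ in place of $n$, gives a packing of value $\tau\ge(1-\epsilon)\sigma$.

**Implementation.** In place of $W$, maintain a weighted base $B$ such that $B_t=\{f\in B:w(f)>t\}$ has the same span as $H_t$ for every $t\ge0$. Start from any base with all weights zero. Keep $B$ in an array $f_1,\dots,f_k$ sorted by nonincreasing weight.

To process $e$, find the least $i$ such that $\{f_1,\dots,f_i\}$ spans $e$. If $e\in B$, this is the position of $e$. Otherwise binary search finds it with $O(\log(k+1))$ independence queries. Each $B_t$ is a prefix of the array, so it spans $e$ exactly when $t<w(f_i)$. Hence $a=w(f_i)$. Output the record $(e,a,b)$ with $b=a+c_e/R$, and replace $f_i$ by $e$ with weight $b$.

By the minimality of $i$, the set $\{f_1,\dots,f_{i-1},e\}$ is independent and has the same span as $\{f_1,\dots,f_i\}$. So $B$ remains a base, and for $t<a$ the span of $B_t$ is unchanged. For $a\le t<b$, the set $B_t$ gains $e$. For $t\ge b$ it is unchanged. This matches the change in the span of $H_t$, so the invariant holds. At the end, $\tau$ is the minimum weight in $B$.

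Initialization takes $O(N)$ queries by the greedy algorithm. Each of the at most $NR$ steps takes $O(\log(k+1))$ queries, $O(k)$ time to write down each query, and $O(k)$ time to update the array. This gives the bounds of Theorem 1.2. ∎
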